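# A Mean Ergodic Proof of Strong Convergence for an Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ungchittrakool and Artsawang showed that, for a nonexpansive mapping with a fixed point in a real Hilbert space, an inertial Krasnosel'skiĭ–Mann and Ishikawa-type scheme converges strongly to the fixed point of least norm. Their hypotheses are summability of the inertial and error terms, together with limit, summability and variation conditions on the parameters. We give a short, self-contained proof under the same hypotheses. It omits asymptotic regularity, on which the usual proofs rest, by working with a weighted mean of the iterates. The argument also shows that the conditions on the two relaxation parameters can be reduced to $s_k\to1$ and $\limsup t_k<1$, the other hypotheses being unchanged.

2020 *Mathematics Subject Classification.* 47H09, 47H25, 47J26.

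*Key words and phrases.* Krasnosel'skiĭ–Mann algorithm; Ishikawa iteration; Halpern iteration; nonlinear ergodic theorem; least-norm fixed point.

## 1. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and identity operator $I$. We write $\to$ for convergence in norm and $\rightharpoonup$ for weak convergence. A mapping $T:H\to H$ is *nonexpansive* if
$$\|Tx-Ty\|\le\|x-y\|,\qquad\forall x,y\in H.$$
For $\lambda\in[0,1]$, the relaxation $T_\lambda:=(1-\lambda)I+\lambda T$ is then nonexpansive too, and it fixes every fixed point of $T$.

**Least-Norm Fixed Point Problem.** Let $T$ be nonexpansive with $F(T):=\{x\in H:Tx=x\}\ne\emptyset$. The set $F(T)$ is closed and convex [1], so it has a unique element of least norm, the metric projection $\hat x:=P_{F(T)}(0)$. The problem is to approximate $\hat x$ in norm.

The iterations of Mann [2] and Ishikawa [3] do not single out this point. Halpern [4] did so by pulling each iterate toward the origin:
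$$u_{k+1}=\rho_kTu_k,\qquad\rho_k\in[0,1].\tag{1.1}$$
In 1992, Wittmann [5] proved strong convergence of (1.1) under the conditions
$$\rho_k\to1,\qquad\sum_k(1-\rho_k)=+\infty,\qquad\sum_k|\rho_{k+1}-\rho_k|<+\infty.\tag{1.2}$$
Later, Boţ, Csetnek and Meier [6] treated
$$u_{k+1}=T_{t_k}(\rho_ku_k)\tag{1.3}$$
under (1.2), for $(t_k)\subseteq(0,1]$ of bounded variation with a positive limit. Artsawang and Ungchittrakool [7] added inertial and error terms to (1.3). In 2025, Ungchittrakool and Artsawang [8] inserted a second relaxation step, obtaining Algorithm 3.1 below. Their main result, [8, Theorem 3.1], is the subject of this paper.

The proof in [8] follows the plan of [6]. After showing boundedness, it estimates the difference of two consecutive steps to get $u_{k+1}-u_k\to0$, and deduces that the fixed point residual tends to zero. These two properties are known as *asymptotic regularity*. It then applies the demiclosedness principle, the variational characterization of the projection, and a lemma of Xu [9]. Asymptotic regularity also underlies the Banach limit argument of Shioji and Takahashi [10], and the proofs without weak compactness given for related schemes by Dinis and Pinto [11] and by Dumitru and Leuştean [12].

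Our contribution is a proof of the full theorem that leaves this stage out. Unrolling the elementary recursion for the distance from the intermediate iterate $v_k$ to $\hat x$ gives
$$\|v_{n+1}-\hat x\|^2\le\|\hat x\|^2-\|m_n\|^2+o(1),\tag{1.4}$$
where $m_n$ is a weighted mean of $v_1,\dots,v_n$. It therefore suffices to show that the weak cluster points of the *means* are fixed points. Under (1.2), the weights are asymptotically invariant under a shift of the index, and this yields the required property in a few lines. Beyond the definition of $\hat x$, the only Hilbert space theorems used are weak sequential compactness of closed balls and weak lower semicontinuity of the norm.

The ingredients have earlier sources. The averaging argument in Lemma 3.2 comes from the nonlinear ergodic theorems of Baillon [13] and of Brézis and Browder [14]; see also Takahashi [15]. The shift invariance is Lorentz's strong regularity [16]. Unrolling is the standard way to prove Xu's lemma, and the form of the recursion in (3.3) is familiar from Halpern's iteration in CAT(0) spaces [17]. Wittmann already regarded (1.1) as a nonlinear analogue of ergodic averaging. What we have not found elsewhere is the application of the ergodic argument to the weights of the recursion itself, in place of asymptotic regularity.

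Section 2 contains one lemma on real sequences. Section 3 proves the theorem and then weakens its hypotheses. Section 4 records the consequence for monotone inclusions, and Section 5 concludes.

## 2. Preliminaries

Let $(\rho_k)_{k\ge1}\subseteq[0,1]$ satisfy (1.2). Put $\pi_{n,k}:=\rho_{k+1}\cdots\rho_n$ for $0\le k\le n$, with $\pi_{n,n}=1$. For a sequence $(b_k)$ in $\mathbb R$ or in $H$, define
$$M_n[b_k]:=\sum_{k=1}^n(1-\rho_k)\,\pi_{n,k}\,b_k.$$
The weights $(1-\rho_k)\pi_{n,k}=\pi_{n,k}-\pi_{n,k-1}$ are nonnegative and have sum $1-\pi_{n,0}\le1$.

**Lemma 2.1.** *Assume (1.2), and let $(a_k)$, $(b_k)$, $(e_k)$ be real sequences.*

1. *If $b_k\to b\in\mathbb R$, then $M_n[b_k]\to b$.*
2. *If $a_{k+1}\le\rho_ka_k+(1-\rho_k)b_k+e_k$ for all $k\ge1$ and $\sum_k|e_k|<+\infty$, then $a_{n+1}\le M_n[b_k]+o(1)$.*
3. *If $(b_k)$ is bounded, then $M_n[b_k]\le M_n[b_{k+1}]+o(1)$.*

*Proof.* Since $\sum_k(1-\rho_k)=+\infty$, we have $\pi_{n,k}\to0$ as $n\to\infty$ for each fixed $k$.

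(1) Each weight tends to $0$, while the sum of the weights tends to $1$.

(2) By induction,
$$a_{n+1}\le\pi_{n,0}a_1+M_n[b_k]+\sum_{k=1}^n\pi_{n,k}e_k.$$
The first term tends to $0$, and so does the last, by dominated convergence.

(3) The sequence $a_k:=(1-\rho_k)b_k$ tends to $0$ and satisfies
$$a_{k+1}=\rho_ka_k+(1-\rho_k)(b_{k+1}-\rho_kb_k)+(\rho_k-\rho_{k+1})b_{k+1}.$$
The last term is absolutely summable, so (2) gives $M_n[\rho_kb_k]\le M_n[b_{k+1}]+o(1)$. By (1), the left side equals $M_n[b_k]+o(1)$. □

## 3. Main Results

We first recall the scheme and the control conditions of [8].

---

**Algorithm 3.1** (Ungchittrakool and Artsawang [8])

**Initialization:** Take $u_0,u_1\in H$ and $\theta\in[0,1)$. For $k\ge1$, let $\theta_k\in[0,\theta]$, $s_k,t_k\in[0,1)$, $\rho_k\in[0,1]$ and $\varepsilon_k\in H$.

**Iterative Steps:** For $k=1,2,\dots$, compute

**Step 1.** $w_k:=u_k+\theta_k(u_k-u_{k-1})$,

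**Step 2.** $v_k:=(1-s_k)w_k+s_kTw_k$,

**Step 3.** $u_{k+1}:=(1-t_k)\rho_kv_k+t_kT(\rho_kv_k)+\varepsilon_k$.

---

**Assumption 1.** *The parameters satisfy:*

1. $\sum_k(1-s_k)<+\infty$;
2. $\limsup_kt_k<1$ *and* $\sum_k|t_{k+1}-t_k|<+\infty$;
3. *the three conditions in (1.2)*;
4. $\sum_k\|\varepsilon_k\|<+\infty$.

The first two conditions imply that $s_k\to1$ and $t_k\to t$ for some $t\in[0,1)$. This is all we use of them. Set
$$S_k:=T_{s_{k+1}}\circ T_{t_k},\qquad e_k:=\|\varepsilon_k\|+\theta_{k+1}\|u_{k+1}-u_k\|,\qquad m_n:=M_n[v_k].$$
In the next two lemmas, $T$ is nonexpansive with $F(T)\ne\emptyset$, Assumption 1 holds, and $\sum_k\theta_k\|u_k-u_{k-1}\|<+\infty$. In particular, $\sum_ke_k<+\infty$.

**Lemma 3.1.** *The sequence $(v_k)$ is bounded, and*
$$\|v_{k+1}-S_kx\|\le\|\rho_kv_k-x\|+e_k,\qquad\forall x\in H,\ k\ge1.\tag{3.1}$$

*Proof.* Steps 1 and 3 give $\|w_{k+1}-T_{t_k}(\rho_kv_k)\|\le e_k$. Since both relaxations are nonexpansive,
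$$\|v_{k+1}-S_kx\|\le\|w_{k+1}-T_{t_k}x\|\le\|\rho_kv_k-x\|+e_k.$$
For $x=\hat x=S_k\hat x$, this yields $\|v_{k+1}-\hat x\|\le\rho_k\|v_k-\hat x\|+(1-\rho_k)\|\hat x\|+e_k$. By induction, $\|v_k-\hat x\|\le\max\{\|v_1-\hat x\|,\|\hat x\|\}+\sum_{j<k}e_j$. □

**Lemma 3.2.** *If a subsequence of $(m_n)$ converges weakly to $z$, then $z\in F(T)$.*

*Proof.* Let $y:=T(T_tz)=\lim_kS_kz$. Take $x=z$ in (3.1). As $(v_k)$ is bounded, $\rho_k\to1$ and $e_k\to0$, there are numbers $\delta_k\to0$ with
$$\|v_{k+1}-y\|^2\le\|v_k-z\|^2+\delta_k.\tag{3.2}$$
Apply $M_n$. Lemma 2.1 (1) for $\delta_k$ and Lemma 2.1 (3) for $\|v_k-y\|^2$ give
$$M_n\big[\|v_k-y\|^2-\|v_k-z\|^2\big]\le o(1).$$
The expression in brackets equals $\|z-y\|^2+2\langle v_k-z,z-y\rangle$. Since $M_n[1]\to1$, its mean tends to $\|z-y\|^2$ along the subsequence. Hence $z=y$, and so
$$\|z-Tz\|=\|T(T_tz)-Tz\|\le\|T_tz-z\|=t\|z-Tz\|.$$
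Since $t<1$, it follows that $Tz=z$. □

**Theorem 3.1** ([8, Theorem 3.1]). *Suppose that $T:H\to H$ is nonexpansive and has a fixed point, and that Assumption 1 holds. If the iterates of Algorithm 3.1 satisfy $\sum_k\theta_k\|u_k-u_{k-1}\|<+\infty$, then $u_k\to\hat x=P_{F(T)}(0)$.*

*Proof.* Take $x=\hat x$ in (3.1) and square. By boundedness, there is a constant $L$ such that
$$\begin{aligned}\|v_{k+1}-\hat x\|^2&\le\|\rho_kv_k-\hat x\|^2+Le_k\\&=\rho_k\|v_k-\hat x\|^2+(1-\rho_k)\big(\|\hat x\|^2-\rho_k\|v_k\|^2\big)+Le_k.\end{aligned}\tag{3.3}$$
Since $(1-\rho_k)\|v_k\|^2\to0$, parts (2) and (1) of Lemma 2.1 give
$$\|v_{n+1}-\hat x\|^2\le\|\hat x\|^2-M_n\big[\|v_k\|^2\big]+o(1).$$
The weights have sum at most $1$, so $\|m_n\|^2\le M_n[\|v_k\|^2]$ by the Cauchy–Schwarz inequality. This proves (1.4).

The sequence $(m_n)$ is bounded. Choose a subsequence along which $\|m_n\|$ tends to its lower limit and $m_n\rightharpoonup z$. Lemma 3.2 gives $z\in F(T)$, and therefore
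$$\|\hat x\|\le\|z\|\le\liminf_{n\to\infty}\|m_n\|.$$
Now (1.4) shows that $v_n\to\hat x$. Finally, $\|u_{k+1}-\hat x\|\le\|\rho_kv_k-\hat x\|+\|\varepsilon_k\|\to0$ by Step 3. □

The proof of the theorem is now complete. Conditions (1) and (2) of Assumption 1 entered only through Lemma 3.2, so any conditions that secure that lemma may replace them. The next two remarks give such conditions, with all other hypotheses retained.

**Remark 3.1.** *It suffices that $s_k,t_k\in[0,1]$ and that $(s_k,t_k)\to(s,t)\notin\{(0,0),(1,1)\}$.*

The proof of Lemma 3.2, with $y:=T_s(T_tz)$, gives $z=T_s(T_tz)$. Writing $g:=Tz-z$, this equation reads
$$(s+t-st)\,g=s\big(Tz-T(z+tg)\big).$$
The right side has norm at most $st\|g\|$. Thus $\big(s(1-t)+t(1-s)\big)\|g\|\le0$, and $g=0$.

With $\theta_k=0$ and $\varepsilon_k=0$, the choice $s_k=1$, $t_k=0$ gives Wittmann's theorem for (1.1), and the choice $s_k=0$ gives [6, Theorem 3].

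**Remark 3.2.** *In Algorithm 3.1 it also suffices that $s_k\to1$ and $\limsup_kt_k<1$.*

Put $r_k:=\|v_k-Tv_k\|$, which is bounded. Taking $x=v_k$ in (3.1) shows that $v_{k+1}-T(T_{t_k}v_k)\to0$. The identity
$$\|(1-\lambda)a+\lambda b\|^2=(1-\lambda)\|a\|^2+\lambda\|b\|^2-\lambda(1-\lambda)\|a-b\|^2$$
then gives, as $k\to\infty$,
$$\|v_{k+1}-\hat x\|^2\le\|T_{t_k}v_k-\hat x\|^2+o(1)\le\|v_k-\hat x\|^2-t_k(1-t_k)r_k^2+o(1).$$
By parts (1) and (3) of Lemma 2.1, $M_n[t_k(1-t_k)r_k^2]\to0$. Since $\sup_kt_k<1$, we obtain $(M_n[t_kr_k])^2\le M_n[t_kr_k^2]\to0$.

For every $z\in H$ we also have $\|v_{k+1}-Tz\|\le\|v_k-z\|+t_kr_k+o(1)$. Hence (3.2) holds with $y:=Tz$ and $\delta_k=Ct_kr_k+o(1)$ for some constant $C$. The averaging step of Lemma 3.2 needs only $M_n[\delta_k]\to0$. It therefore yields $z=Tz$ for every weak subsequential limit $z$ of $(m_n)$.

## 4. Application to Monotone Inclusions

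The application in [8, Section 4] inherits the weaker conditions. Let $\Psi,\Omega:H\to2^H$ be maximal monotone. Let $\Phi:H\to H$ be $\lambda$-cocoercive for some $\lambda>0$, that is, $\langle x-y,\Phi x-\Phi y\rangle\ge\lambda\|\Phi x-\Phi y\|^2$ for all $x,y\in H$. For $\eta\in(0,2\lambda)$, write $J_{\eta\Omega}:=(I+\eta\Omega)^{-1}$, define $J_{\eta\Psi}$ likewise, and set
$$T:=J_{\eta\Psi}\circ(2J_{\eta\Omega}-I-\eta\Phi\circ J_{\eta\Omega})+I-J_{\eta\Omega}.\tag{4.1}$$
Davis and Yin [18] proved that $T$ is nonexpansive and that $J_{\eta\Omega}(F(T))$ is the set of zeros of $\Psi+\Omega+\Phi$.

**Corollary 4.1.** *Suppose that $\Psi+\Omega+\Phi$ has a zero, and run Algorithm 3.1 with the mapping (4.1). Assume (1.2), $s_k\to1$, $\limsup_kt_k<1$ and*
$$\sum_k\big(\|\varepsilon_k\|+\theta_k\|u_k-u_{k-1}\|\big)<+\infty.$$
*Then $u_k$, $w_k$ and $v_k$ tend to $\hat x=P_{F(T)}(0)$ in norm. Both $J_{\eta\Omega}(w_k)$ and $J_{\eta\Omega}(\rho_kv_k)$ tend in norm to the zero $J_{\eta\Omega}(\hat x)$ of $\Psi+\Omega+\Phi$.*

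*Proof.* By the results of Davis and Yin, $T$ is nonexpansive and $F(T)\ne\emptyset$. The proof of Theorem 3.1, with Remark 3.2, gives $u_k,v_k\to\hat x$. Also $w_k-u_k\to0$ and $\rho_k\to1$. The rest follows from continuity of the resolvent. □

## 5. Conclusion

Under the hypotheses of [8], strong convergence of Algorithm 3.1 follows from the single inequality (3.1), evaluated at two points. At a weak cluster point of the means, it shows that this point is fixed. At $\hat x$, it gives the estimate (1.4). The estimates for consecutive differences and residuals are replaced by the scalar identity in the proof of Lemma 2.1 (3), which is the only place where the bounded variation of $(\rho_k)$ is used. Because consecutive steps are never subtracted, neither the bounded variation of $(t_k)$ nor the summability of $(1-s_k)$ is needed, provided that $s_k\to1$ and $\limsup_kt_k<1$.

## References

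[1] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, 2017.

[2] W.R. Mann, Mean Value Methods in Iteration, Proc. Amer. Math. Soc. 4 (1953), 506–510.

[3] S. Ishikawa, Fixed Points by a New Iteration Method, Proc. Amer. Math. Soc. 44 (1974), 147–150.

[4] B. Halpern, Fixed Points of Nonexpanding Maps, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[5] R. Wittmann, Approximation of Fixed Points of Nonexpansive Mappings, Arch. Math. 58 (1992), 486–491.

[6] R.I. Boţ, E.R. Csetnek, D. Meier, Inducing Strong Convergence into the Asymptotic Behaviour of Proximal Splitting Algorithms in Hilbert Spaces, Optim. Methods Softw. 34 (2019), 489–514. Theorem numbering as in arXiv:1609.01627.

[7] N. Artsawang, K. Ungchittrakool, Inertial Mann-Type Algorithm for a Nonexpansive Mapping to Solve Monotone Inclusion and Image Restoration Problems, Symmetry 12 (2020), 750.

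[8] K. Ungchittrakool, N. Artsawang, Strongly Convergent Inertial Krasnosel'skiĭ–Mann and Ishikawa-Type Schemes for Fixed Point and Monotone Inclusion Problems with Applications to Image Restoration, Int. J. Anal. Appl. 23 (2025), 257.

[9] H.-K. Xu, Iterative Algorithms for Nonlinear Operators, J. London Math. Soc. 66 (2002), 240–256.

[10] N. Shioji, W. Takahashi, Strong Convergence of Approximated Sequences for Nonexpansive Mappings in Banach Spaces, Proc. Amer. Math. Soc. 125 (1997), 3641–3645.

[11] B. Dinis, P. Pinto, Strong Convergence for the Alternating Halpern–Mann Iteration in CAT(0) Spaces, arXiv:2112.14525.

[12] N. Dumitru, L. Leuştean, Rates of Metastability for a Generalization of the Halpern Iteration, arXiv:2611.27798 (2026).

[13] J.-B. Baillon, Un Théorème de Type Ergodique pour les Contractions Non Linéaires dans un Espace de Hilbert, C. R. Acad. Sci. Paris Sér. A-B 280 (1975), A1511–A1514.

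[14] H. Brézis, F.E. Browder, Nonlinear Ergodic Theorems, Bull. Amer. Math. Soc. 82 (1976), 959–961.

[15] W. Takahashi, A Nonlinear Ergodic Theorem for an Amenable Semigroup of Nonexpansive Mappings in a Hilbert Space, Proc. Amer. Math. Soc. 81 (1981), 253–256.

[16] G.G. Lorentz, A Contribution to the Theory of Divergent Sequences, Acta Math. 80 (1948), 167–190.

[17] S. Saejung, Halpern's Iteration in CAT(0) Spaces, Fixed Point Theory Appl. 2010 (2010), 471781.

[18] D. Davis, W. Yin, A Three-Operator Splitting Scheme and Its Optimization Applications, Set-Valued Var. Anal. 25 (2017), 829–858.
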